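# Minimal entropy production of reliable low-rate communication through Markov jump channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Cells, brains and computers spend much of their free energy on communication, and they often spread one message over many channels. Thermodynamic analyses of such channels usually fix a signaling scheme and compute its cost. Here we minimize the cost over all schemes. A sender sets the positive, bounded transition rates of a finite-state Markov jump system, without feedback, and a receiver sees its trajectory. We study the least entropy production rate $\sigma^*(R)$ of this system that allows $R$ nats per unit time to be sent reliably, not counting the encoder and decoder. For every such channel we determine exactly the rates at which $\sigma^*$ vanishes. If the sender can tune the equilibrium state continuously, then under two nondegeneracy conditions
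$$\sigma^*(R)\sim\frac{4\pi^2}{3}\,\frac{R^3}{\Gamma^2}\qquad(R\to0),$$
where $\Gamma$ is an explicit function of the friction tensor and the Fisher information rate. For a finite input alphabet, the low-rate cost is zero, proportional to $R/\ln(1/R)$, proportional to $R$, or bounded away from zero, and we identify the constants of proportionality. These laws fix the asymptotic benefit of inverse multiplexing. In the cubic case, the total dissipation of $M$ channels carrying a fixed total rate falls as $1/M^2$.

## Introduction

The parts of a complex system must exchange information, and the exchange has a price. It is paid by synapses, by signaling networks inside cells, and by the wires of a processor [1,2]. Many of these systems also inverse multiplex: they divide one stream of information among several channels. A common explanation is that dissipation is a convex function of the communication rate, so that several slow channels cost less than one fast channel [1].

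Tasnim, Freitas and Wolpert [3] examined this explanation with stochastic thermodynamics. In their model an external input sets the transition rates of an output coupled to heat baths. They compared the entropy production (EP) with the equal-time mutual information between input and output, and found that the relation need not be convex or monotonic. Their curves come from varying the hardware under a prescribed type of input signal. This leaves open the question that Shannon's theory poses for any resource. Given the hardware, what is the least dissipation with which *any* code can deliver a given rate?

The question is difficult because the channel has memory and the cost is not a sum of costs of letters. The cost depends on the whole input waveform, which may be smooth or abrupt and may drive the output far from equilibrium. The goal of this article is to answer the question at low rate per channel, the regime that inverse multiplexing leads to. Throughout, the output has finitely many states, there is no feedback, and the receiver sees the output trajectory.

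We first review earlier work, and then define the minimal cost $\sigma^*(R)$ and show that it is convex. For the energy switching model of [3] we derive a cubic lower bound that holds at every rate and for every duration. We then turn to general channels and find exactly when communication is free. Our main result, Theorem 3, is the cube law with its sharp constant for nondegenerate continuous alphabets. Next we classify the finite alphabets. We close with the consequences for inverse multiplexing.

## Background on channel coding and its thermodynamic cost

Shannon found the capacity of a Gaussian channel under a power constraint by water-filling [4]. Landauer pointed out that signal power need not be dissipated, and argued that sufficiently slow communication has no minimal cost per bit [5]. His argument does not say how the least cost depends on the rate.

Several recent results give a cost of at least one unit of entropy per nat. Tasnim et al. [3] obtained this for their single-reservoir model. Freitas, Harunari and Esposito [6] proved it for general Markov outputs when independent symbols are switched abruptly and each is held until the output relaxes. They also observed that efficiency favors rare switches. Yadav and Wolpert [7] derived a similar bound from the mismatch cost of overwriting the input, which is a cost on the sender's side. In the other direction, Barato, Hartich and Seifert [8] showed that the mutual information rate between trajectories is not bounded by the EP rate.

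Slow driving dissipates according to a friction tensor [9]. Lahiri, Sohl-Dickstein and Ganguli [10] combined this tensor with Fisher information to bound the precision with which a slow signal can be estimated from one observation. That is the closest precursor of Theorem 3. It assumes slow signals and does not concern coding rates. Here slowness is not assumed.

On the information-theoretic side, the capacity of the Poisson channel is due to Kabanov and Davis [11]. Thomas and Eckford studied the capacity of receptors with input-dependent rates [12]. Theorem 2 has the form of those results, and Theorem 4(a) adapts Verdú's capacity per unit cost [13]. The proof of Theorem 3 uses local asymptotic normality [14] and the reduction of a smoothness constraint to a Gaussian sequence model, as in Pinsker's work [15]. To our knowledge, the minimum of the EP over all codes has not previously been determined for these channels.

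## Stochastic thermodynamics of coded communication

The output has $L$ states. A transition $e$ leads from a state $o(e)$ to a different state and has a reverse $\bar e$. Two states may be joined by several transitions, one for each reservoir, and the graph of transitions is connected. An input *letter* is a vector $k=(k_e)$ of transition rates. The *alphabet* $U$ is any compact set of strictly positive letters.

We write $w_{xy}(k)$ for the total rate from $x$ to $y$, $W(k)$ for the generator, and $\rho(k)$ for its stationary distribution. Sums over $x,y$ run over ordered pairs joined by a transition. The symbols $c$ and $K$ denote positive constants that depend only on the channel unless we say otherwise.

A *waveform* is a measurable map $t\mapsto k_t\in U$. The output starts in the stationary state of an idle letter, which does not depend on the message, and its distribution obeys $\dot p_t=p_tW(k_t)$. With $k_B=1$, the EP up to time $T$ is
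$$
\Sigma=\int_0^T\sigma(p_t,k_t)\,dt,\qquad \sigma(p,k)=\frac12\sum_e(f_e-f_{\bar e})\ln\frac{f_e}{f_{\bar e}},\qquad f_e=p_{o(e)}k_e. \tag{1}
$$
This is the cost used in [6] and in the single-reservoir model of [3]. It differs from the entropy flow to the reservoirs by at most $\ln L$. As in those works, the output does not act back on the input, and the encoder and decoder are not charged.

We call $k$ an *equilibrium letter* if $\sigma(\rho(k),k)=0$, and write $U_{\rm eq}$ for the set of such letters. Note that $\sigma(p,k)=0$ only if $k\in U_{\rm eq}$ and $p=\rho(k)$.

### A coding theorem and bounds on the information

An *ensemble* consists of a random message $m$ with finitely many values and one waveform on $[0,T]$ for each value. Its information is $I=I(m;X)$, where $X$ is the state trajectory, and its mean EP is $\langle\Sigma\rangle$. A *code* is an ensemble with equiprobable messages, together with a decoder that estimates $m$ from $X$.

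A pair $(R,s)$ is *achievable* if there are codes with $T\to\infty$, at least $e^{RT-o(T)}$ messages, vanishing error probability, and $\langle\Sigma\rangle\le sT+o(T)$. We define
$$
\sigma^*(R)=\inf\{s:(R,s)\text{ is achievable}\},
$$
with the value $\infty$ if no such $s$ exists.

**Lemma 1.** *The pair $(R,s)$ is achievable if and only if there are ensembles with $T\to\infty$, $I\ge RT-o(T)$ and $\langle\Sigma\rangle\le sT+o(T)$. Codes then exist for all large $T$. The function $\sigma^*$ is nondecreasing and convex.*

The proof is in Materials and Methods. This convexity does not conflict with [3], since here the hardware is fixed and the code is optimized.

We will use three standard facts. Put $\ell(a,b)=a\ln(a/b)-a+b$. First, the trajectory laws of two waveforms with a common initial distribution satisfy [16]
$$
D(P_k\|P_{k'})=\int_0^T\sum_{x,y}p_x(t)\,\ell\big(w_{xy}(k_t),w_{xy}(k'_t)\big)\,dt\le K\int_0^T|k_t-k'_t|^2dt, \tag{2}
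$$
where $p$ evolves under $k$. More generally, the relative entropy between two nonexplosive point processes is the expected integral of $\ell$ evaluated at their predictable intensities.

Second, let $V$ be a function of the message, with Shannon entropy $S(V)$. For any trajectory laws $Q_V$,
$$
I\le S(V)+I(m;X\mid V)\le S(V)+\mathbb E\,D(P_m\|Q_V). \tag{3}
$$

Third, suppose that independent symbols $m_i$ select the waveform on successive blocks of length $\tau$, and let $Y_i$ be the trajectory in block $i$. Since $m_i$ is independent of the state at the start of its block,
$$
I\ge\sum_iI(m_i;Y_i)=\sum_i I\big(m_i;Y_i\mid X_{(i-1)\tau}\big). \tag{4}
$$

### Energy switching communication: a bound at every rate

We begin with the energy switching model of [3]. Reservoir $v$ induces jumps $x\to y$ at rate $\gamma_vu^v_y$, where the coupling $\gamma_v$ is fixed and $u^v$ is the Gibbs distribution of the current energies at that reservoir's temperature. We allow any temperatures and any bounded set of energy functions. Let $\gamma=\sum_v\gamma_v$.

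**Theorem 1.** *In this model, every ensemble of every duration $T$ satisfies*
$$
\langle\Sigma\rangle\ \ge\ \frac4{27}\,\frac{I^3}{(L\gamma T)^2}. \tag{5}
$$

*Proof.* Extend each waveform to negative times by the idle letter, and put $a_y=\sum_v\gamma_vu^v_y$. Let $G_b(t)=be^{-bt}$ for $t>0$. The master equation gives $\gamma p_y=G_\gamma*a_y$. The function $\Psi(a,a')=(a-a')\ln(a/a')$ is jointly convex and homogeneous of degree one. Hence
$$
\sigma=\sum_{v,y}\gamma_v\Psi(u^v_y,p_y)\ge\sum_y\Psi(a_y,G_\gamma*a_y).
$$

We first show that low EP keeps $a_y$ close to its moving average. Fix $0<b\le\gamma$, and put $\alpha=b/\gamma$ and $\bar a_y=G_b*a_y$. The causal probability kernel $F=\alpha\delta_0+(1-\alpha)G_b$ satisfies $F*G_\gamma=G_b$, as one checks by Laplace transform. With $z=a_y/\bar a_y-1$, Jensen's inequality gives
$$
F*\Psi(a_y,G_\gamma*a_y)\ge\Psi(F*a_y,\bar a_y)=\bar a_y\,\alpha z\ln(1+\alpha z)\ge\alpha^2\ell(a_y,\bar a_y).
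$$
For the last step, note that $\ell(a_y,\bar a_y)/\bar a_y=(1+z)\ln(1+z)-z$ is at most $z\ln(1+z)$ and at most $z^2$. Use the first bound when $z\ge0$ and the second when $z<0$. Since $\Psi(a_y,G_\gamma*a_y)$ vanishes at negative times,
$$
\sum_y\int_0^T\ell(a_y,\bar a_y)\,dt\le(\gamma/b)^2\,\Sigma. \tag{6}
$$

The output can be built from independent Poisson processes $N_y$ of intensities $a_y$: its state is the label of the most recent point. Showing these processes to the receiver can only increase $I$.

Put $Z_y(t)=\int_{s<t}e^{-b(t-s)}dN_y(s)$, so that $b\,\mathbb EZ_y=\bar a_y$ for a given message. Mecke's formula [17] states that $\mathbb E\sum_{s\in N}g(s,N)=\int\mathbb E\,g(s,N+\delta_s)\,a(s)\,ds$ for a Poisson process of intensity $a$ and $g\ge0$. Applied to $g=\mathbf 1_{s<t}\,e^{-b(t-s)}/Z_y(t)$, it gives
$$
1\ge\mathbb EZ_y\cdot\mathbb E\,(Z_y+1)^{-1}.
$$
By Jensen's inequality $\mathbb E\ln(Z_y+1)\ge\ln\mathbb EZ_y$, and therefore
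$$
\mathbb E\,\ell\big(a_y,b(Z_y+1)\big)\le\ell(a_y,\bar a_y)+b.
$$

Now use (3) with constant $V$. Let $Q$ have the true law before time $0$ and the predictable intensities $b(Z_y+1)$ afterwards. These grow at most linearly in the number of points, so $Q$ does not explode. With (6) we obtain
$$
I\le LbT+(\gamma/b)^2\langle\Sigma\rangle .
$$
Comparison with the constant intensities $\gamma/L$ gives $I\le\gamma T\ln L$. So, if $I>0$, we may take $b=2I/(3LT)\le\gamma$, which yields (5). ∎

### General case: when communication is free

For a distribution $\rho$, let $U_\rho$ be the set of equilibrium letters whose stationary state is $\rho$. Define
$$
C_0=\sup_{\rho,\,\mu}\ \sum_{x,y}\rho_x\int\ell\big(w_{xy}(k),\bar w_{xy}\big)\,d\mu(k),\qquad \bar w=\int w(k)\,d\mu(k), \tag{7}
$$
where $\mu$ ranges over probability measures on a nonempty $U_\rho$.

**Theorem 2.** *If $U_{\rm eq}$ is empty, then $\sigma^*(0)>0$. Otherwise $\sigma^*(R)=0$ if and only if $R\le C_0$.*

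The proof is in Materials and Methods. It follows that communication at a positive rate is free precisely when two equilibrium letters have the same stationary state and different generators.

A catalyst is an example. Take two states with rates $w_{12}=a\rho_2$ and $w_{21}=a\rho_1$, and let the sender choose $a$ from an interval. Then $C_0$ is $2\rho_1\rho_2$ times the capacity of the Poisson channel with that range of intensities [11]. The equal-time mutual information is zero here, because the message lies entirely in the timing of the jumps.

In contrast, the reservoir switching model of [3] with unequal temperatures has no equilibrium letter. It therefore dissipates at a rate bounded away from zero.

### Continuous alphabets: the cube law

Suppose now that the sender can move the equilibrium state continuously, but cannot change the equilibrium kinetics without moving it. We call the channel *regular* if the following two conditions hold.

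**(A1)** $U_{\rm eq}=\{k(\theta):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$, $d\ge1$, is nonempty, compact, and the closure of its interior. The map $k(\theta)$ is $C^1$ on a neighborhood of $\Theta$. The map $\rho(\theta)=\rho(k(\theta))$ is one-to-one on $\Theta$ and has injective differential there.

**(A2)** $\sigma(\rho(k),k)\ge c\,\mathrm{dist}(k,U_{\rm eq})^2$ for all $k\in U$.

Condition (A2) is automatic if every letter obeys detailed balance. It also allows letters that are far from equilibrium.

At each $\theta$, define two quadratic forms in a direction $v\in\mathbb R^d$:
$$
J(v)=\sum_{x,y}\rho_xw_{xy}\,(\partial_v\ln w_{xy})^2,\qquad \zeta(v)=\sup_{\phi\in\mathbb R^L}\big[2\phi\cdot\partial_v\rho-\mathcal E(\phi)\big], \tag{8}
$$
where $\mathcal E(\phi)=\frac12\sum_{x,y}\rho_xw_{xy}(\phi_y-\phi_x)^2$. The form $J$ is the Fisher information of the trajectory per unit time, and $\zeta$ is the friction tensor of [9]. By (A1), both are positive definite and continuous in $\theta$. Put
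$$
\Gamma(\theta)=\operatorname{tr}\sqrt{2\,\zeta^{-1}J},\qquad\Gamma=\max_{\theta\in\Theta}\Gamma(\theta). \tag{9}
$$

**Theorem 3.** *For every regular channel,*
$$
\lim_{R\to0}\frac{\sigma^*(R)}{R^3}=\frac{4\pi^2}{3\,\Gamma^2}. \tag{10}
$$

The exponent has a simple explanation. A symbol of duration $\tau$ becomes detectable once it shifts $\theta$ by about $\tau^{-1/2}$. The input then moves at speed $\tau^{-3/2}$, so friction dissipates at rate $\tau^{-3}$, while information flows at rate $1/\tau$. The main work in the proof (Materials and Methods) is to show that no other strategy improves on the constant in (10). This includes rare bursts, large excursions and nonconservative driving.

The constant is simplest for Arrhenius rates $w_{xy}=a_{xy}e^{(H_x-H_y)/2}$ with a single bath at unit temperature. Let the symmetric prefactors $a_{xy}$ be fixed, and let $\theta$ consist of all $L-1$ energy differences. Write $\partial_v\rho_x=\rho_x\psi_x$. In the inner product of $L^2(\rho)$,
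$$
J(v)=\tfrac12\langle\psi,-W\psi\rangle,\qquad\zeta(v)=\langle\psi,(-W)^{-1}\psi\rangle .
$$
So $2\zeta^{-1}J$ acts as $W^2$ on functions of mean zero, and
$$
\Gamma(\theta)=-\operatorname{tr}W=\sum_{x,y}w_{xy}.
$$
To leading order, such a network affects the least cost only through the sum of its transition rates.

### Finite alphabets

Let $U$ be finite. Theorem 2 covers the cases $U_{\rm eq}=\emptyset$ and $C_0>0$. In the remaining case the equilibrium letters have $n\ge1$ distinct stationary states $\rho^1,\dots,\rho^n$, each with a single generator.

A *passage* from $a$ to $b$ is a waveform on $[0,\infty)$ that starts from $p_0=\rho^a$ and eventually holds an equilibrium letter with stationary state $\rho^b$. Let $\Sigma_{ab}$ be the infimum of the EP of such passages.

**Theorem 4.** *Let $U$ be finite, with $U_{\rm eq}\ne\emptyset$ and $C_0=0$, and suppose that not all letters have the same generator. Then the following hold as $R\to0$, with constants in $(0,\infty)$.*

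*(a) If $n=1$, then $\sigma^*(R)\sim\kappa_1R$. Here $\kappa_1$ is the infimum of $\Sigma/D(P_k\|P_{\rm eq})$ over passages $k$ from $1$ to $1$ with nonzero denominator, and $P_{\rm eq}$ is the equilibrium trajectory law.*

*(b) If $n\ge2$, then $\sigma^*(R)\sim\kappa R/\ln(1/R)$. Here $\kappa$ is the least mean value of $\Sigma_{ab}$ along a cycle of two or more distinct equilibrium states.*

The proof is in Materials and Methods.

As an example, take the binary single-reservoir model of [3], with energy bias $\epsilon$ and inverse temperature $\beta$. During a passage, $p$ stays between $\rho^1$ and $\rho^2$. Under either letter $\sigma\ge-\frac{d}{dt}D(p\|\rho^2)$, with equality under letter 2. Hence
$$\kappa=D(\rho^1\|\rho^2)=\beta\epsilon\tanh(\beta\epsilon/2).$$
The optimal efficiency $R/\sigma^*(R)$ therefore diverges as $\kappa^{-1}\ln(1/R)$. For the same hardware, the efficiency with independent, fully relaxed symbols is at most one [3,6]. The optimal code escapes that bound by placing its information in the times of rare switches.

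## Thermodynamics fixes the gain from inverse multiplexing

### The cost of $M$ channels

Consider $M$ channels with independent noise and separately controlled inputs. Encoding and decoding may be joint.

**Theorem 5.** *The least total EP rate at total rate $R$ is*
$$\inf\Big\{\sum_i\sigma_i^*(R_i):R_i\ge0,\ \sum_iR_i=R\Big\}.$$
*For identical channels it equals $M\sigma^*(R/M)$.*

*Proof.* Running separate codes in parallel gives the upper bound. Conversely, the outputs $X^i$ are independent given the message. Their EPs therefore add, and $I(m;X^1,\dots,X^M)\le\sum_iI(m;X^i)$. Pass to a subsequence on which each channel's information and EP per unit time converge, and apply Lemma 1 to each channel. The last statement follows from convexity. ∎

### Pareto fronts for many channels

Theorems 2–5 give the Pareto front of $M$ identical channels at a fixed total rate $R>0$ as $M\to\infty$.

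| Channel | Least total EP rate |
|---|---|
| No equilibrium letter | at least $M\sigma^*(0)$, which diverges |
| Finite alphabet, Theorem 4(a) | tends to $\kappa_1R$ |
| Finite alphabet, Theorem 4(b) | $\sim\kappa R/\ln M$ |
| Regular | $\sim 4\pi^2R^3/(3M^2\Gamma^2)$ |
| $C_0>0$ | zero exactly when $M\ge R/C_0$ |

For unequal regular channels at low total rate, minimizing $\sum_iR_i^3/\Gamma_i^2$ gives $R_i\propto\Gamma_i$. The set then behaves as one channel with $\Gamma=\sum_i\Gamma_i$.

This gain requires different signals on different channels. Feeding the same signal to $M$ copies of a regular channel multiplies both $J$ and $\zeta$ by $M$, which leaves $\Gamma$ unchanged.

## Discussion

Once codes are optimized, the convexity invoked to explain inverse multiplexing holds for every channel of the type studied here. The size of the benefit depends on the equilibrium states available to the sender. If there are none, large numbers of channels are wasteful. If they form a regular continuum, each doubling of an already large number of channels divides the dissipation by four. Theorem 3 also makes Landauer's argument quantitative for regular channels: the least cost per nat vanishes as the square of the rate.

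These results have definite limits. Theorems 3 and 4 are asymptotic for a fixed channel, and we have not bounded how small $R$ must be. For infinite alphabets that are not regular, Theorem 2 applies, but we do not determine the exponent. The lower bounds remain valid if the receiver sees only part of the trajectory, or if nonnegative encoding and decoding costs are added. The matching codes use long blocks and a free receiver. It would be valuable to find the least total dissipation when the receiver is charged as well, or when the delay is bounded.

## Appendix: Materials and Methods

### Preliminary estimates

The rates are bounded above and below, and the graph is connected. So under any waveform, every transition probability over unit time is at least $c$. Two solutions of the same master equation therefore satisfy
$$
|p_t-p'_t|\le Ke^{-ct}|p_0-p'_0|. \tag{11}
$$
Moreover, every solution that starts from some $\rho(k)$ stays in the compact set $\mathcal P=\{p:\min_xp_x\ge c\}$. On $\mathcal P\times U$ the function $\sigma$ is Lipschitz, and
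$$
c\sum_e(f_e-f_{\bar e})^2\le\sigma\le K\sum_e(f_e-f_{\bar e})^2,\qquad|pW(k)|^2\le K\sigma. \tag{12}
$$

### Proof of Lemma 1

Necessity is Fano's inequality.

For sufficiency, fix an ensemble with large $T$. Precede each waveform by an idle period of length $\sqrt T$, and form a random codeword from $n$ independent such blocks. The receiver sees the state at the start of each block. Both the conditional law of the output given the codeword and its unconditional law therefore factor over blocks. So the information density, which is the logarithm of their ratio, is a sum $\sum_i\xi_i$ of block terms.

Given the state at the end of the idle period, the information and the expected entropy flow of a block are at most $KT$ in absolute value. By (11), this has two consequences, whatever happened earlier:

- The conditional mean of $\xi_i$ is at least $I-KTe^{-c\sqrt T}$.
- The expected entropy flow of a block exceeds that of its waveform in the original ensemble by at most $K\sqrt T$.

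Also, $|\xi_i|$ is at most $KT$ plus $K$ times the number of jumps in the block, so its second moment is bounded.

Let $r<I-KTe^{-c\sqrt T}$. Shannon's random coding bound [18] states that $\lfloor e^{nr}\rfloor$ independent codewords have mean error probability at most
$$\mathbb P\Big(\sum_i\xi_i\le nr+\sqrt n\Big)+e^{-\sqrt n}.$$
This tends to zero by Chebyshev's inequality for martingales.

By the law of large numbers, the expected fraction of codewords with entropy flow above $n(\langle\Sigma\rangle+K\sqrt T)$ tends to zero, for a suitable $K$. Replace those codewords by a cheapest possible codeword and count them as errors. Some realization is then a code with vanishing error and the stated cost. Letting $n\to\infty$ and then $T\to\infty$ proves achievability.

Padding with idle time gives codes of all large durations. Using blocks from two ensembles in fixed proportions gives convexity. Monotonicity follows from the definition. ∎

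### Proof of Theorem 2

If $U_{\rm eq}$ is empty, then $\sigma$ has a positive minimum on $\mathcal P\times U$. Assume from now on that it is not empty.

**Achievability.** In (7) it suffices to consider finitely supported $\mu$. Start from $\rho$, and hold independent letters drawn from $\mu$ for a short time $\tau$ each. Then $p_t=\rho$ for every message, so $\Sigma=0$.

Let $P_\tau(y|x,k)$ be the transition probability over one block. Given the initial state $x$, the information in the final state is the sum over all $y$ of the nonnegative terms $\mathbb E\,\ell\big(P_\tau(y|x,k),\mathbb EP_\tau(y|x,k)\big)$. For neighbors, $P_\tau(y|x,k)=\tau w_{xy}(k)+O(\tau^2)$. By (4), $I/T$ is at least the expression in (7), up to an error that vanishes as $\tau\to0$. Lemma 1 gives $\sigma^*(C_0)=0$.

**Converse.** Fix $\varepsilon>0$ and $\rho\in\mathcal P$. If $U_\rho$ is nonempty, let $\mu$ maximize the expression in (7) for this $\rho$, and let $w^\rho$ be its mean. The derivative of that expression toward any point mass is nonpositive, which gives
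$$
\sum_{x,y}\rho_x\,\ell\big(w_{xy}(k),w^\rho_{xy}\big)\le C_0\qquad\text{for all }k\in U_\rho .
$$
If $U_\rho$ is empty, let $w^\rho$ be the rates of any letter.

Consider the compact set of pairs $(p,k)$ with $\sum p_x\ell(w_{xy}(k),w^\rho_{xy})\ge C_0+\varepsilon$. It contains no zero of $\sigma$ with $p=\rho$. Hence there are $r_\rho>0$ and $\Lambda_\rho<\infty$ such that
$$
\sum_{x,y}p_x\,\ell\big(w_{xy}(k),w^\rho_{xy}\big)\le C_0+\varepsilon+\Lambda_\rho\,\sigma(p,k)\qquad\text{if }|p-\rho|\le2r_\rho,\ k\in U. \tag{13}
$$

Cover $\mathcal P$ by finitely many, say $N$, of the balls with centers $\rho$ and radii $r_\rho$. Let $r$ be their least radius. Divide time into blocks of length $\tau>(\ln N)/\varepsilon$. For each block, let $V$ name a ball that contains $p_t$ at the start of the block, and let $Q_V$ use the rates $w^\rho$ of that ball.

If $p_t$ stays within $2r_\rho$ of the center, we integrate (13). Otherwise (12) shows that the block has EP at least $cr^2/\tau$, while it contributes at most $K\tau$ to (2). Therefore (3) gives
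$$
I\le(C_0+2\varepsilon)T+\Lambda\langle\Sigma\rangle+O(1),
$$
with $\Lambda<\infty$ independent of $T$ and of the ensemble. Thus $\sigma^*(R)\ge(R-C_0-2\varepsilon)/\Lambda$. For $R>C_0$ and small $\varepsilon$, this is positive. ∎

### A Gaussian limit for long blocks

Assume the channel is regular. At a point $\bar\theta\in\Theta$, choose a basis $v_1,\dots,v_d$ with
$$
J(v_a,v_b)=\delta_{ab},\qquad\zeta(v_a,v_b)=2\delta_{ab}/g_a^2,\qquad g_a>0.
$$
Then $\sum_ag_a=\Gamma(\bar\theta)$. The quantities $v_a$, $g_a$ and $1/g_a$ are bounded uniformly in $\bar\theta$.

Let $(\chi_n)$ be a finite orthonormal family of continuous functions on $[0,1]$, and let $N_{xy}$ count the jumps from $x$ to $y$. On a block $[0,\tau]$, define the statistics
$$
Z_{an}=\frac1{\sqrt\tau}\int_0^\tau\chi_n(t/\tau)\sum_{x,y}\partial_{v_a}\ln w_{xy}(\bar\theta)\,\big[dN_{xy}(t)-\mathbf 1_{X_t=x}\,w_{xy}(\bar\theta)\,dt\big].
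$$
Write $P_{k,x}$ for the law of the block under the waveform $k$ from the initial state $x$. Write $P_{\bar\theta,x}$ for the same law under the constant letter $k(\bar\theta)$.

**Lemma 2.** *Consider a sequence of blocks with $\tau\to\infty$, $\bar\theta\to\theta^*$ and convergent bases. Suppose that*
$$
\sqrt\tau\,\big(k_{\tau s}-k(\bar\theta)\big)\to\partial_{h(s)}k(\theta^*)\quad\text{in }L^2[0,1] \tag{14}
$$
*for some $h\in L^2([0,1];\mathbb R^d)$. Put $h_{an}=\int_0^1\chi_nJ(v_a,h)\,ds$, evaluated in the limit. Then for every $x$, the law of $Z$ under $P_{k,x}$ converges to the Gaussian with mean $(h_{an})$ and identity covariance. Moreover,*
$$D(P_{k,x}\|P_{\bar\theta,x})\to\frac12\int_0^1J(h)\,ds.$$

*Proof.* We first show that for each state $y$ and each $g\in L^1[0,1]$,
$$
\int_0^1g(s)\big(\mathbf 1_{X_{\tau s}=y}-\rho_y(\theta^*)\big)\,ds\to0\quad\text{in mean}. \tag{15}
$$
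By density it suffices to treat the indicator of an interval. Solve $W(k(\theta^*))\phi=\mathbf 1_y-\rho_y(\theta^*)$. By Dynkin's formula, the integral of $(W(k_t)\phi)(X_t)$ over any subinterval of the block is a bounded term plus a martingale increment of variance $O(\tau)$. Replacing $k_t$ by $k(\theta^*)$ changes this integral by $o(\tau)$. This proves (15).

Now compensate the jumps in $Z$ with their true rates. This writes $Z$ as a martingale plus a drift. By (14) and (15), the drift tends to $h_{an}$. The martingale has jumps of size $O(\tau^{-1/2})$. By (15), its predictable covariation up to time $\tau s$ tends in probability to $\delta_{ab}\int_0^s\chi_n\chi_{n'}$.

The martingale central limit theorem [19] states that martingales with uniformly vanishing jumps, whose predictable covariations converge in probability to a continuous deterministic limit, converge in law to the centered Gaussian process with that covariance. This proves the first claim.

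By (14) and Taylor's formula, $\tau\ell(w_{xy}(k_{\tau s}),w_{xy}(\bar\theta))$ tends in measure to $(\partial_hw_{xy})^2/(2w_{xy})$. It is bounded by $K\tau|k_{\tau s}-k(\bar\theta)|^2$, which is uniformly integrable, so it converges in $L^1$. The second claim now follows from (2) and (15). ∎

### Proof of Theorem 3: achievability

Fix an interior point $\bar\theta$ and a large number $\nu$. Take $\chi_n(s)=\sqrt2\sin(\pi ns)$ and
$$
h(s)=\sum_a\sum_{1\le n<\nu g_a}h_{an}\chi_n(s)\,v_a .
$$
Let the $h_{an}$ be independent centered Gaussians with the water-filling variances $(\nu g_a/n)^2-1$. If $\xi$ is an independent standard Gaussian vector, then as $\nu\to\infty$,
$$
I(h;h+\xi)=\sum_{a,n}\ln\frac{\nu g_a}{n}=(1+o(1))\,\nu\,\Gamma(\bar\theta).
$$
Also,
$$
\mathbb E\int_0^1\zeta(h')\,ds=\sum_{a,n}\frac{2\pi^2}{g_a^2}\big(\nu^2g_a^2-n^2\big)\le\frac{4\pi^2}3\,\nu^3\,\Gamma(\bar\theta). \tag{16}
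$$

Round each coefficient toward zero on a large, fine, finite grid. This preserves the upper bound in (16). Mutual information is lower semicontinuous under weak convergence. So for any $\varepsilon>0$, we can fix $\nu$ and the grid so that the information exceeds $(1-\varepsilon)\nu\Gamma(\bar\theta)$.

On successive blocks, send $k(\theta_t)$ with $\theta_t=\bar\theta+\tau^{-1/2}h(t/\tau)$, using independent copies of $h$. The path $\theta_t$ is continuous because $h(0)=h(1)=0$, and it lies in $\Theta$ for large $\tau$. By (4), Lemma 2 and lower semicontinuity, for all large $\tau$,
$$
I/T\ge(1-\varepsilon)\,\nu\,\Gamma(\bar\theta)/\tau. \tag{17}
$$

To bound the EP, start from $\rho(\bar\theta)$ and put $u_x=p_x/\rho_x(\theta_t)$. Detailed balance gives
$$
\frac d{dt}D\big(p_t\|\rho(\theta_t)\big)=-\sigma-u\cdot\dot\rho,\qquad\mathcal E(u)\le\sigma\max_xu_x.
$$
By (8), $|u\cdot\dot\rho|^2\le\mathcal E(u)\,\zeta(\dot\theta)$. Integrating and applying the Cauchy–Schwarz inequality, we find
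$$\Sigma\le\Big(\sup_{t,x}u_x\Big)\int_0^T\zeta_{\theta_t}(\dot\theta_t)\,dt.$$

Since $\rho(\bar\theta)W(k_t)=O(\tau^{-1/2})$, Duhamel's formula and (11) give $\sup u=1+O(\tau^{-1/2})$, uniformly in $T$. By (16) and the continuity of $\zeta$, as $\tau\to\infty$,
$$
\langle\Sigma\rangle/T\le(1+o(1))\,\frac{4\pi^2}3\,\frac{\nu^3\,\Gamma(\bar\theta)}{\tau^3}.
$$

Given a small $R$, choose $\tau$ so that the right side of (17) equals $R$. Lemma 1 gives
$$\limsup_{R\to0}\frac{\sigma^*(R)}{R^3}\le\frac{4\pi^2}{3(1-\varepsilon)^3\,\Gamma(\bar\theta)^2}.$$
Finally, let $\varepsilon\to0$ and let $\bar\theta$ approach a maximizer of $\Gamma(\theta)$. ∎

### Proof of Theorem 3: converse

Take an arbitrary ensemble and divide time into blocks of length $\tau$. For a given message, define the *action* $A$ of a block to be $\tau^2$ times its EP. We will construct $V$ and $Q_V$ in (3). Fix $\lambda\in(0,\frac12)$. The constants $K$ below do not depend on $\lambda$, on $\tau$, or on the threshold $B$ introduced in Step 3.

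**Step 1: low EP constrains the input.** For $(p,k)\in\mathcal P\times U$, choose $\theta\in\Theta$, measurably in $k$, so that $k(\theta)$ is an equilibrium letter nearest to $k$.

The generator is uniformly invertible on row vectors with zero sum. So (12) gives $|p-\rho(k)|\le K\sqrt{\sigma(p,k)}$. Using (12) again, $\sigma(\rho(k),k)\le K\sigma(p,k)$. Since $\rho(k)$ is Lipschitz in $k$, condition (A2) yields
$$
|k-k(\theta)|+|p-\rho(\theta)|\le K\sqrt{\sigma(p,k)}. \tag{18}
$$
By (A1) and compactness, $|\theta-\theta'|\le K|\rho(\theta)-\rho(\theta')|$ on $\Theta$. Hence, for every $\bar\theta\in\Theta$,
$$
|k-k(\bar\theta)|\le K\big(|p-\rho(\bar\theta)|+\sqrt{\sigma(p,k)}\big). \tag{19}
$$

**Step 2: anchors.** Let $\mathcal N$ be a maximal $\tau^{-1/2}$-separated subset of $\Theta$. The *anchor* of a time interval is a point $\bar\theta\in\mathcal N$ that minimizes $|p_t-\rho(\bar\theta)|$ at the left endpoint.

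Consider an interval of length $\tau'\in[1,\tau]$ with EP $\Sigma'$. By (12), $p_t$ moves by at most $K\sqrt{\tau'\Sigma'}$ on it. At some time in the interval $\sigma\le\Sigma'/\tau'$, and we apply (18) at that time. Together with (19) and (2), this gives
$$
\sup_t|p_t-\rho(\bar\theta)|^2\le K\Big(\frac1\tau+\tau'\Sigma'\Big),\qquad D(P_{k,x}\|P_{\bar\theta,x})\le K\Big(\frac{\tau'}\tau+\tau'^2\,\Sigma'\Big) \tag{20}
$$
for every $x$.

In particular, consider a block with anchor $\bar\theta$ and action $A$. The anchors of its subintervals, and the anchor of the next block, lie within $K\sqrt{(1+A)/\tau}$ of $\bar\theta$. Since $\mathcal N$ is separated,
$$
\sum_{\theta'\in\mathcal N}\big(1+\sqrt\tau\,|\theta'-\bar\theta|\big)^{-d-1}\le K.
$$
So, given $\bar\theta$, each such anchor can be named with $K\ln(2+A)$ nats in a fixed prefix code.

**Step 3: blocks of large action.** Split such a block into $j$ equal pieces, name the anchor of each piece, and use the constant letter of that anchor as the reference law on the piece. For $\tau\ge j$, by (20), the description length and the relative entropy together are at most
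$$
Kj\ln(2+A)+K\big(1+A/j^2\big).
$$
Fix $j$ with $K/j^2\le\lambda/2$. Then fix $B=B(\lambda)$ so that this total is at most $\lambda A$ whenever $A>B$.

**Step 4: limits of blocks of bounded action.** Consider any sequence of blocks with $\tau\to\infty$ and $A\le B$. We claim that along a subsequence the anchors tend to some $\theta^*$, the actions tend to some $A^*$, and (14) holds with an absolutely continuous $h$ satisfying
$$
\sup_s|h(s)|^2\le K(1+A^*),\qquad\int_0^1\zeta_{\theta^*}(h')\,ds\le A^*. \tag{21}
$$

Put $y_\tau(s)=\sqrt\tau\,(p_{\tau s}-\rho(\bar\theta))$. By (20) and (12), $\sup|y_\tau|^2\le K(1+A)$ and $\int|y_\tau'|^2\le KA$. Along a subsequence, the anchors and actions converge, $y_\tau\to y$ uniformly, and $y'_\tau\to y'$ weakly in $L^2$.

Let $\theta_t$ be the point chosen for $k_t$ in Step 1, and put $h_\tau(s)=\sqrt\tau\,(\theta_{\tau s}-\bar\theta)$. Since $\tau\int_0^1\sigma(p_{\tau s},k_{\tau s})\,ds=A/\tau^2\to0$, (18) gives
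$$
\sqrt\tau\,\big(\rho(\theta_{\tau s})-\rho(\bar\theta)\big)\to y,\qquad\sqrt\tau\,\big(k_{\tau s}-k(\theta_{\tau s})\big)\to0\qquad\text{in }L^2 .
$$
The first sequence dominates $c|h_\tau|$ in norm. So $|h_\tau|^2$ is uniformly integrable, and $\theta_{\tau s}\to\theta^*$ in measure. We may therefore replace the $C^1$ maps $\rho$ and $k$ by their differentials at $\theta^*$, with errors that vanish in $L^2$. The differential of $\rho$ is injective, so $h_\tau\to h$ in $L^2$, where $\partial_h\rho(\theta^*)=y$. This proves (14) and the first bound in (21).

For the second bound we use the inequality $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$, as in [20]. Applied to each transition, it gives for every vector $\phi$
$$
2\phi\cdot\dot p\le\sigma(p,k)+\frac12\sum_{x,y}p_xw_{xy}(k)(\phi_y-\phi_x)^2 .
$$
Take $\phi=\tau^{-3/2}\Phi(s)$ with $\Phi$ continuous, multiply by $\tau^3$, and integrate over $s$. In the limit,
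$$
\int_0^1\big[2\Phi\cdot y'-\mathcal E_{\theta^*}(\Phi)\big]ds\le A^* .
$$
By (8) and the density of continuous functions in $L^2$, the supremum of the left side over $\Phi$ is $\int\zeta_{\theta^*}(h')$. This proves (21).

**Step 5: a reference law for blocks of bounded action.** We claim that for all large $\tau$ there are laws $Q_{\bar\theta,x}$ such that every block with anchor $\bar\theta$ and $A\le B$ satisfies
$$
D(P_{k,x}\|Q_{\bar\theta,x})\le(\lambda+K\lambda^2)A+\frac{\Gamma}{3\pi\sqrt\lambda}+K\ln\frac1\lambda\qquad\text{for all }x. \tag{22}
$$

Use the cosine basis $\chi_0=1$, $\chi_n(s)=\sqrt2\cos(\pi ns)$. Put
$$
n_a=\frac{g_a}{2\pi\sqrt\lambda},\qquad r_{a0}=\lambda^2,\qquad r_{an}=\min\{1,(n/n_a)^2\}\quad(n\ge1),
$$
and define $q(z)=\frac12\sum_{a,n}(1-r_{an})z_{an}^2$. Only the indices $n\le\Gamma/(2\pi\sqrt\lambda)$ contribute to $q$.

Let $\xi$ be a standard Gaussian vector. Choose a cutoff $q_0=q_0(\lambda,B)$ so large that $\mathbb E\,(q(h+\xi)-q_0)_+\le1$ for all anchors and all $h$ that obey the first bound in (21). This is possible because the coefficients of such $h$ are bounded and $q(z)\le|z|^2/2$. Put $\tilde q=\min(q,q_0)$, and let $Q_{\bar\theta,x}$ have density proportional to $e^{\tilde q(Z)}$ with respect to $P_{\bar\theta,x}$. Then
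$$
D(P_{k,x}\|Q_{\bar\theta,x})=D(P_{k,x}\|P_{\bar\theta,x})-\mathbb E_{k,x}\,\tilde q(Z)+\ln\mathbb E_{\bar\theta,x}\,e^{\tilde q(Z)}. \tag{23}
$$

Suppose that (22) fails along a sequence with $\tau\to\infty$. Pass to a subsequence as in Step 4 on which $x$ is fixed and $v_a,g_a$ converge. The functions $\tilde q$ are uniformly bounded and converge locally uniformly. So Lemma 2 applies to all three terms of (23), with $h=0$ in the last. Using Parseval's identity, the limit of (23) is at most
$$
\frac12\sum_{a,n}h_{an}^2-\mathbb E\,q(h+\xi)+1+\ln\mathbb E\,e^{q(\xi)}
=\frac12\sum_{a,n}r_{an}h_{an}^2+\frac12\sum_{a,n}(r_{an}-1-\ln r_{an})+1 .
$$

By (21), the terms with $n=0$ contribute at most $K\lambda^2(1+A^*)+d\ln(1/\lambda)$. For $n\ge1$, the sine coefficients of $h'$ are $-\pi nh_{an}$. Hence
$$
\frac12\sum_{a,\,n\ge1}r_{an}h_{an}^2\le\lambda\sum_{a,\,n\ge1}\frac{2\pi^2n^2}{g_a^2}h_{an}^2=\lambda\int_0^1\zeta(h')\,ds\le\lambda A^* .
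$$
The function $u^2-1-2\ln u$ decreases on $(0,1]$ and has integral $4/3$ there. Hence
$$
\frac12\sum_{a,\,n\ge1}(r_{an}-1-\ln r_{an})\le\frac23\sum_an_a\le\frac{\Gamma}{3\pi\sqrt\lambda}.
$$
If the constant $K$ in (22) is large enough, the limit of (23) is therefore strictly below the limit of the right side of (22). This contradiction proves the claim.

**Step 6: summing over blocks.** Let $V$ list the anchor of every block, whether its action exceeds $B$, and, if it does, the anchors of its $j$ pieces. Let $Q_V$ start from the true initial distribution and concatenate the laws of Steps 3 and 5.

The entropy $S(V)$ is at most the mean description length. The first anchor and the last incomplete block cost $O(\tau)$ in total. The next anchor and the flag of each block cost
$$K\ln(2+A)\le K\lambda^2A+K\ln(1/\lambda).$$
By (3) and the chain rule for relative entropy, for all large $\tau$,
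$$
I\le(\lambda+K\lambda^2)\,\tau^2\langle\Sigma\rangle+\frac T\tau\Big[\frac{\Gamma}{3\pi\sqrt\lambda}+K\ln\frac1\lambda\Big]+O(\tau).
$$

Given $\varepsilon>0$, fix $\lambda$ so small that each term containing $K$ is at most $\varepsilon$ times the term before it. Put $\omega=1/(\tau\sqrt\lambda)$ and let $T\to\infty$. Every achievable pair $(R,s)$ then satisfies
$$
\frac R{1+\varepsilon}\le\frac s{\omega^2}+\frac{\Gamma\omega}{3\pi}\qquad\text{for all }0<\omega\le\omega_0(\varepsilon).
$$
For small $R$ we may take $\omega=2\pi R/[(1+\varepsilon)\Gamma]$. This gives
$$
s\ge\frac{4\pi^2R^3}{3(1+\varepsilon)^3\,\Gamma^2}.
$$
Since $\varepsilon$ is arbitrary, the proof of Theorem 3 is complete. ∎

### Proof of Theorem 4(a)

Every letter whose generator differs from the equilibrium generator has $\sigma\ge c$ on $\mathcal P$. By (2), $D(P_k\|P_{\rm eq})\le K\Sigma$, so $\kappa_1>0$. Such a letter exists, so $\kappa_1<\infty$.

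**Converse.** Any waveform on $[0,T]$ becomes a passage if we start it from $\rho^1$ and hold an equilibrium letter after time $T$. By (11), this changes its EP and its relative entropy (2) by at most $K$. So (3), with constant $V$ and the equilibrium rates as reference, gives $\kappa_1I\le\langle\Sigma\rangle+K$. Hence $\sigma^*(R)\ge\kappa_1R$.

**Achievability.** Fix a passage that is constant after time $T_0$, with EP $\Sigma_0$ and relative entropy $D_0>0$. Fix $\varepsilon\in(0,D_0)$. In each block of length $\tau$, independently, send this passage with probability $\eta$, and otherwise hold its final letter.

Each block starts within $Ke^{-c(\tau-T_0)}$ of $\rho^1$. For large $\tau$, the EP from the start of one passage to the start of the next is therefore at most $\Sigma_0+\varepsilon$.

Given its initial state $x$, a block carries information at least
$$\eta\,D\big(P_{k,x}\,\|\,\eta P_{k,x}+(1-\eta)P_{{\rm eq},x}\big).$$
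Relative entropy is lower semicontinuous. So for large $\tau$ and all small $\eta$, (4) gives at least $\eta(D_0-\varepsilon)$ nats per block. By Lemma 1,
$$\limsup_{R\to0}\frac{\sigma^*(R)}R\le\frac{\Sigma_0+\varepsilon}{D_0-\varepsilon}.$$
Let $\varepsilon\to0$ and take the infimum over passages. ∎

### Proof of Theorem 4(b)

Take disjoint closed balls of small radius $\delta$ around $\rho^1,\dots,\rho^n$. Outside these balls $\sigma$ is bounded below by a positive constant, and $|\dot p|\le K$ everywhere. So $\Sigma_{ab}>0$ for $a\ne b$. An abrupt switch shows that $\Sigma_{ab}\le D(\rho^a\|\rho^b)$. Hence $0<\kappa<\infty$.

**Converse.** Suppose that a piece of a waveform takes $p_t$ from ball $a$ to ball $b$. Start it from $\rho^a$ instead, and afterwards hold an equilibrium letter of $\rho^b$. By (11) this changes the EP by at most $K\delta$. So the original piece has EP at least $\Sigma_{ab}-K\delta$. We take $\delta$ small enough that all these numbers are positive.

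Let $a(t)$ be the label of the last ball visited by $p_t$, with a fixed value before the first visit. Let $N$ be the number of changes of label. The sequence of labels decomposes into simple cycles and a path of fewer than $n$ steps. Therefore
$$
\Sigma\ge(\kappa-K\delta)(N-n). \tag{24}
$$

Let $V$ list the labels at integer times, and let $Q_V$ use the equilibrium generator of $a(\lfloor t\rfloor)$. Suppose that the generator of $k_t$ differs from that of $a(t)$. Then either $k_t\notin U_{\rm eq}$, or $p_t$ lies outside the ball around $\rho(k_t)$. In both cases $\sigma\ge c_\delta>0$. So (2) gives
$$D(P_m\|Q_V)\le K(\Sigma/c_\delta+N).$$

Let $(R,s)$ be achievable with $s$ small, and put $\nu=s/(\kappa-K\delta)$. By (24), the mean frequency of label changes is asymptotically at most $\nu$. Subadditivity and concavity of the entropy give $S(V)/T\le\nu\ln(1/\nu)+K\nu+o(1)$. By (3),
$$
R\le\nu\ln(1/\nu)+K_\delta\,\nu .
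$$
Inverting this as $R\to0$, and then letting $\delta\to0$, gives $\sigma^*(R)\ge(1-o(1))\,\kappa R/\ln(1/R)$.

**Achievability.** Fix a cycle of passages whose mean EP is at most $\kappa+\varepsilon$, each constant after time $T_0$. Successive blocks of length $\tau$ carry the successive passages of this cycle.

Divide each block into windows of length $\Delta=(\ln\tau)^2$. The block's symbol is uniform on $\{1,\dots,\lfloor\tau/\Delta\rfloor-2\}$, and the value $i$ means that the passage starts at time $i\Delta$. Until then, the previous equilibrium letter is held. By (11), the mean EP per block is at most $\kappa+\varepsilon+o(1)$ as $\tau\to\infty$.

Consider a fixed irreducible finite chain and any initial state. The probability that its occupation frequencies over a time $\Delta$ differ from the stationary state by more than a fixed amount is exponentially small in $\Delta$ [21]. A union bound over the windows of a block shows that, with probability tending to one, the receiver identifies the first window with the new equilibrium.

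By Fano's inequality and (4), $I/T\ge(1-\varepsilon)(\ln\tau)/\tau$ for large $\tau$. Choose $\tau$ so that this bound equals $R$. Then $\ln\tau\sim\ln(1/R)$, and Lemma 1 gives
$$
\sigma^*(R)\le\frac{\kappa+\varepsilon+o(1)}{1-\varepsilon}\cdot\frac{R}{\ln(1/R)} .
$$
Letting $\varepsilon\to0$ completes the proof. ∎
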